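\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}
\def\bE{{\bf E}}
\def\bP{{\bf P}}

\title{Globally Optimal Correlated Equilibria in Staff Selection\\ with Any Number of Departments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats the staff selection competition between $m$ equally attractive departments which interview $N$ applicants and observe each other's offers. For any joint distribution of integrable levels of expertise, the largest sum of payoffs over all correlated equilibria is found by an explicit recursion. It is attained by a subgame perfect equilibrium in pure strategies, which is the libertarian equilibrium when $m=2$. Suppose further that the levels are i.i.d.\ with a density on $[0,1]$ bounded above and away from zero. Then no Markov equilibrium is optimal when $N>m\ge3$. For $N\ge m$ the optimal equilibrium loses $O(m/N)$ in total against a central planner, whereas for large $m$ every Markov equilibrium loses at least a constant times $m^2/N$.
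\end{abstract}

\section{Introduction}

The subject of this paper is the staff selection competition of Baston and Garnaev \cite{BG}, with the number of departments allowed to be arbitrary. Each of $m$ departments has one vacancy. The heads see $N$ applicants one at a time and observe the level of expertise of each. Those who still have a vacancy then decide simultaneously whether to make an offer, and their decisions become public.
\begin{enumerate}
\item An applicant without an offer leaves and cannot be recalled.
\item An applicant with offers accepts one of them, chosen uniformly at random. The successful department gains the applicant's level and leaves the game.
\end{enumerate}
A department whose post is empty at the end pays a cost $c\ge0$.

This game has many equilibria. Ramsey and Szajowski \cite{RS} selected among its correlated equilibria, in the sense of Aumann \cite{Au}, for two departments and independent uniform levels. They call an equilibrium utilitarian if it is built by backward recursion so as to maximise the sum of the values at each stage. Their main theorem singles out the libertarian equilibria, in which one head acts throughout as a Stackelberg leader, as the globally optimal utilitarian equilibria for $N\ge3$.

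The closest later result is due to Gensbittel, Pizarro and Renault \cite[Theorem 3]{GPR}. For two players, $c=0$ and i.i.d.\ atomless levels in $[0,1]$, they give recursions for the lowest individual payoff and for the highest and lowest sums of payoffs at a subgame perfect equilibrium. Their recursion for the highest sum uses the lowest individual payoff as a threshold, and ours builds on the same pairing. Ezra, Feldman and Kupfer \cite{EFK} considered many players and independent nonnegative levels. They showed that under random tie-breaking equilibria earn at least half of the expected sum of the $m$ best levels, and that under a fixed ranking of the players the subgame perfect equilibrium reproduces the policy of a central planner. They do not determine the best equilibrium under random tie-breaking. Related games of best choice are studied in \cite{IKM,KL}, and correlation in general dynamic games in \cite{Fo,SV}.

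Here the problem of global optimality is solved for every $m$ and every joint distribution of integrable levels, over all correlated equilibria, including those which depend on the history (Theorem \ref{main}). The threats used are optimal penal codes in the sense of Abreu \cite{Ab}. The new feature of the solution is that the heads can be induced to hire an applicant who is worth less than each of them could secure by waiting. All of them make an offer, and one who abstains is punished in the competition that remains. With two departments no competition remains after an appointment, so this cannot happen.

The rest of the paper measures the effect for i.i.d.\ levels with a density on $[0,1]$ bounded above and away from zero. For $N>m\ge3$ no Markov equilibrium, libertarian or otherwise, is globally optimal (Theorem \ref{markov}). For $N\ge m$ the optimal equilibrium loses $O(m/N)$ against a planner. For large $m$, any equilibrium which ignores unsuccessful offers loses an amount of order $m^2/N$ (Theorem \ref{many}). For uniform levels and long horizons the order $m/N$ is shown to be exact, and hiring below the security level occurs precisely when at least five departments compete (Theorem \ref{unif}).

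\section{Correlated equilibria in the game with $m$ departments}

Applicants are numbered from the end, so that the levels appear in the order $X_N,\dots,X_1$. Their joint distribution is known and $\bE|X_n|<\infty$. Let $\bE_n$ denote conditional expectation given $X_N,\dots,X_{n+1}$. We fix conditional distributions under which the unseen levels are integrable after every history.

A department is \emph{active} if its post is empty. The game is in state $(k,n)$ if $k$ departments are active and $n$ applicants are unseen. In state $(k,n+1)$ the level $x=X_{n+1}$ is observed, and the game moves to $(k,n)$ or $(k-1,n)$. The \emph{public history} records the levels, offers and appointments so far. The final payoff of department $i$ is denoted by $Y_i$.

\begin{Definition}
After each level is observed, an arbitrator sends a private message to every head. The messages are drawn from a joint distribution which may depend on the public history and on all earlier messages. A strategy chooses actions as a measurable function of the public history, the head's own messages and her own random device. A \emph{correlated equilibrium} is a rule for the arbitrator, together with strategies, such that no head can increase $\bE Y_i$ by changing her strategy. Its \emph{total value} is $\sum_i\bE Y_i$. It is \emph{globally optimal} if no correlated equilibrium has a larger total value.
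\end{Definition}

Subgame perfection is not required, and every Nash equilibrium is included. Two narrower classes will be used for comparison.

\begin{Definition}
A correlated equilibrium is \emph{blind} if the arbitrator's rule and the strategies depend on the public history only through the levels and the appointments. It is \emph{Markov} if the actions follow private recommendations whose distribution depends only on $n$, $x$ and the set of active departments, and is always a correlated equilibrium of the one-stage game formed from the continuation values.
\end{Definition}

Markov equilibria are blind. The stage-by-stage constructions of \cite{RS} are Markov.

\section{Selection of a globally optimal equilibrium}

We define two arrays of functions of the levels already seen. Put $w_{0,n}=+\infty$ and $W_{0,n}=0$, and for $k\ge1$ put $w_{k,0}=-c$ and $W_{k,0}=-kc$. With $x=X_{n+1}$, let
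\begin{align}
g_{k,n}&=\max\bigl\{w_{k,n},\ x-(1-\tfrac1k)(x-w_{k-1,n})^+\bigr\},\label{g}\\
r_{k,n}&=\min\{w_{k,n},\ kw_{k-1,n}-W_{k-1,n}\},\label{r}\\
t_{k,n}&=\max\{r_{k,n},\ W_{k,n}-W_{k-1,n}\},\label{t}\\
\varphi_{k,n}&=\begin{cases}W_{k,n}&\text{if }x<t_{k,n},\\ x+W_{k-1,n}&\text{if }x\ge t_{k,n},\end{cases}\label{phi}\\
w_{k,n+1}&=\bE_{n+1}\,g_{k,n},\qquad W_{k,n+1}=\bE_{n+1}\,\varphi_{k,n}.\label{rec}
\end{align}
The index $n$ is omitted when no confusion can arise. Note that $\varphi_k=W_k$ for $x<r_k$ and $\varphi_k=\max\{W_k,x+W_{k-1}\}$ for $x\ge r_k$. Also, $W_1=w_1$ is the value of a lone searcher.

\begin{lem}\label{order}
For all $k\ge1$ and $n\ge0$ we have $w_k\le w_{k-1}$ and $W_k-W_{k-1}\le w_k$. Hence $t_k\le w_k$.
\end{lem}

\begin{proof}
The claims are clear for $n=0$ and for $k=1$. Assume them for $n$ and let $k\ge2$. Then (\ref{g}) gives $g_k\le g_{k-1}$ and $g_k\ge\max\{w_k,\min\{x,w_{k-1}\}\}$. Recall that $\varphi_{k-1}\ge W_{k-1}$.

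If $x<t_k$, then $\varphi_k-\varphi_{k-1}\le W_k-W_{k-1}\le w_k$. If $x\ge t_k$, then $\varphi_k-\varphi_{k-1}\le x$. If in addition $x>w_{k-1}$, then $x\ge t_{k-1}$ and $\varphi_k-\varphi_{k-1}=W_{k-1}-W_{k-2}\le w_{k-1}$. Thus $\varphi_k-\varphi_{k-1}\le g_k$ in every case, and it remains to take expectations.
\end{proof}

\subsection{Security levels and punishments}

The \emph{cautious rule} makes an offer exactly when $x\ge w_{k,n}$.

\begin{lem}\label{secure}
A head who uses the cautious rule from state $(k,n)$ obtains at least $w_{k,n}$ in expectation, conditionally on the entire past and whatever the others do.
\end{lem}

\begin{proof}
This holds for $n=0$. Assume it for $n$ and consider state $(k,n+1)$. If $x<w_k$, she obtains at least $\min\{w_k,w_{k-1}\}=w_k=g_k$. If $x\ge w_k$, she obtains $x$ when hers is the only offer, and at least $x/j+(1-1/j)w_{k-1}$ when there are $j\ge2$ offers. Since $j\le k$, each of these is at least $x-(1-1/k)(x-w_{k-1})^+=g_k$.
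\end{proof}

In particular, at a subgame perfect equilibrium every active head has continuation value at least $w_{k,n}$.

Our equilibria use three patterns of offers, each under a condition.
\begin{description}
\item[(N)] Nobody makes an offer, where $x<w_k$.
\item[(S)] A single head makes an offer, where $w_k\le x<w_{k-1}$.
\item[(A)] All $k\ge2$ heads make offers, where each thereby expects at least $w_{k-1}$.
\end{description}
Suppose that play from the next interview on is subgame perfect, and that a lone deviator who remains active is held to her level $w$ in the new state. Then none of these patterns admits a profitable deviation. In (N) a deviator receives $x<w_k$. In (S) the designated head receives $w_k\le x$ by abstaining, while any other head receives $(x+w_{k-1})/2<w_{k-1}$ by making an offer. In (A) a head who abstains receives $w_{k-1}$.

\begin{lem}\label{punish}
In each state $(k,n)$ and for each active head $i$ there is a pure subgame perfect equilibrium $P_i$ which gives her exactly $w_{k,n}$.
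\end{lem}

\begin{proof}
Use induction on $n$, the case $n=0$ being trivial. In state $(k,n+1)$, let nobody make an offer if $x<w_k$, let $i$ alone do so if $w_k\le x<w_{k-1}$, and let all do so if $x\ge w_{k-1}$. If exactly one head $j$ deviates and she remains active, continue with $P_j$. Otherwise continue with $P_i$ if $i$ is active, and with the punishment of the lowest-numbered active head if she is not.

In the third case every head expects at least $(x+(k-1)w_{k-1})/k\ge w_{k-1}$. Thus the three cases are (N), (S) and (A), and the profile is subgame perfect. Head $i$ receives $w_k$, $x$ and $(x+(k-1)w_{k-1})/k$ respectively, which is $g_k$.
\end{proof}

\subsection{Utilitarian equilibria}

\begin{thm}\label{main}
Let $m\ge1$ and let the levels be integrable, with any joint distribution.
\begin{enumerate}
\item[(i)] A subgame perfect equilibrium in pure strategies has total value $W_{m,N}$.
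\item[(ii)] No correlated equilibrium has total value above $W_{m,N}$.
\item[(iii)] A correlated equilibrium is globally optimal if and only if, almost surely, at each interview with $k\ge1$ active departments and $x\ne W_{k,n}-W_{k-1,n}$, the applicant is hired exactly when $x\ge t_{k,n}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Keep the active heads in a list $(i_1,\dots,i_k)$. In state $(k,n+1)$ play as follows.
\begin{enumerate}
\item[(a)] If $x<t_k$, nobody makes an offer and the list is unchanged.
\item[(b)] If $t_k\le x<kw_{k-1}-W_{k-1}$, head $i_k$ alone makes an offer and leaves the list.
\item[(c)] Otherwise all make offers. If $i_j$ is successful, the new list is $(i_{j+1},\dots,i_k,i_1,\dots,i_{j-1})$.
\end{enumerate}
After a deviation by a single head $j$ who remains active, switch to $P_j$. After any other deviation, switch to the punishment of the lowest-numbered active head.

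By (\ref{phi}) and (\ref{rec}), the values of the active heads sum to $W_{k,n}$ in state $(k,n)$. Assume that the profile is subgame perfect when $n$ applicants are unseen. Lemma \ref{secure} then gives
\begin{equation}\label{Wkw}
W_{k,n}\ge kw_{k,n}\qquad(k\ge1).
\end{equation}
Case (a) is pattern (N), by Lemma \ref{order}. In case (b) the inequalities $r_k\le x<kw_{k-1}-W_{k-1}$ force $x\ge w_k$, and (\ref{Wkw}) gives $x<w_{k-1}$. This is pattern (S).

In case (c), fix a head. As the successful head ranges over the other $k-1$, she occupies each position of the new list exactly once. Continuation values depend on a head only through her position. She therefore expects $(x+W_{k-1})/k\ge w_{k-1}$, and this is pattern (A). The induction is complete.

(ii) Fix a correlated equilibrium. Let $\mathcal H_n$ be the $\sigma$-field of the public history in state $(k,n)$, and let $S_n$ be the set of active heads, so that $k=|S_n|$. A head may switch to the cautious rule on any event in $\mathcal H_n$. Hence, almost surely,
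\begin{equation}\label{IR}
\bE[Y_i\mid\mathcal H_n]\ge w_{|S_n|,n}\quad\text{for }i\in S_n.
\end{equation}
We prove by induction on $n$ that
\begin{equation}\label{UB}
\bE\Bigl[\sum_{i\in S_n}Y_i\Bigm|\mathcal H_n\Bigr]\le W_{|S_n|,n}.
\end{equation}
This is clear for $n=0$. Assume it for $n$. Let $\mathcal G$ be generated by $\mathcal H_{n+1}$ and $x=X_{n+1}$, let $k=|S_{n+1}|\ge1$, and let $O$ be the set of heads who make an offer. For $k=1$ the terms below involving $|O|\ge2$ are absent.

On any event in $\mathcal G$, head $i$ may withhold an intended offer and use the cautious rule afterwards. This does not affect the simultaneous offers of the others and is not profitable. Thus
\[
\bE[Y_i1_{\{i\in O\}}\mid\mathcal G]\ge w_k\bP(O=\{i\}\mid\mathcal G)+w_{k-1}\bP(i\in O,\ |O|\ge2\mid\mathcal G).
\]
On the other hand, $O$ is $\mathcal H_n$-measurable. If $|O|=1$, then $\sum_{i\in O}Y_i=x$. If $|O|\ge2$, then (\ref{UB}), together with (\ref{IR}) for the heads who abstained, gives
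\[
\bE\Bigl[\sum_{i\in O}Y_i\Bigm|\mathcal H_n\Bigr]\le x+W_{k-1}-(k-|O|)w_{k-1}.
\]
Summing the first inequality over $i$ and comparing, we obtain
\[
(x-w_k)\bP(|O|=1\mid\mathcal G)+(x+W_{k-1}-kw_{k-1})\bP(|O|\ge2\mid\mathcal G)\ge0.
\]
When $x<r_k$ both coefficients are negative, so almost surely no offer is made. By (\ref{UB}), the conditional sum of payoffs is at most $W_k$ after a rejection and at most $x+W_{k-1}$ after an appointment. It is therefore at most $\varphi_k$ given $\mathcal G$, which proves (\ref{UB}) for $n+1$.

(iii) Let $\xi$ equal $x+W_{k-1}$ if the applicant is hired and $W_k$ otherwise. Telescoping (\ref{rec}) shows that $W_{m,N}$ minus the total value is the expected sum of $\varphi_k-\xi$ over the interviews. No applicant below $r_k$ is hired, so all the terms are nonnegative. A term vanishes exactly when the decision agrees with the threshold $t_k$ or $x=W_k-W_{k-1}$.
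\end{proof}

If the initial list is drawn uniformly at random, every head obtains $W_{m,N}/m$. This equilibrium also maximises the smallest payoff, and so is globally optimal for the egalitarian criterion.

\section{Games with two departments and with more}

\subsection{Libertarian equilibria}

For $k=2$ we have $2w_1-W_1=w_1$, so $t_2=r_2=w_2$. In the equilibrium of Theorem \ref{main}, while both heads are active, the first makes an offer when $x\ge w_1$ and the second when $x\ge w_2$. This is the libertarian equilibrium of \cite{RS}. It is therefore optimal among all correlated equilibria, for any integrable levels.

The uniqueness in part (iii) concerns which applicants are hired, and not who hires them. Even for $m=2$, either head may take the first applicant if $x$ lies between the larger continuation value and $w_1$.

\subsection{Markov equilibria}

From now on we assume:
\begin{description}
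\item[(H)] The levels are i.i.d.\ on $[0,1]$, with a density $f$ such that $0<\alpha\le f\le\beta<\infty$.
\end{description}
All the arrays are then deterministic. Induction in (\ref{g}) shows that $w_{k,n}<1$, that $w_{k,n}<w_{k-1,n}$ for $n\ge1$ (compare $g_k$ and $g_{k-1}$ for $x$ near $1$), and that $w_{k,n}>0$ for $n\ge k$ (use $g_k\ge\min\{x,w_{k-1}\}$).

\begin{thm}\label{markov}
Under {\rm(H)}, if $N>m\ge3$, then no Markov equilibrium is globally optimal.
\end{thm}

\begin{proof}
Suppose that one is. Let $v_i(S,n)$ be its values when $S$ is active and $n$ applicants are unseen. By the proof of Lemma \ref{secure}, $v_i(S,n)\ge w_{|S|,n}$ and each one-stage payoff is at least the corresponding $g$.

By Theorem \ref{main}(iii), the first $m-3$ applicants are all hired with positive probability. So some set, say $S=\{1,2,3\}$, is active with positive probability in state $(3,n+1)$, where $n=N-m+2\ge3$. There almost every $x>w_{3,n}$ is hired. If all $v_i(S,n)$ exceeded $w_{3,n}$, an offer would be strictly dominated for $x$ slightly above $w_{3,n}$. Thus we may assume that $v_3(S,n)=w_{3,n}$.

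At the following interview with $S$ active, head 3 must then receive exactly $g_{3,n-1}$ for almost every $x$. For $x>w_{2,n-1}$, an unconditional offer would give her more, unless both rivals make offers with probability one and
\[
v_3(\{1,3\},n-1)=v_3(\{2,3\},n-1)=w_{2,n-1}.
\]
So these conditions hold, and head 3 also makes an offer with probability one. For head 1 to make hers, we need
\[
x\ge\tfrac12\bigl[v_1(\{1,2\},n-1)+v_1(\{1,3\},n-1)\bigr].
\]
Letting $x\downarrow w_{2,n-1}$ gives $v_1(\{1,3\},n-1)=w_{2,n-1}$.

Consequently, when only heads 1 and 3 are active, both receive $g_{2,n-2}=x$ for almost every $x$ in the nonempty interval $(w_{2,n-2},w_{1,n-2})\cap(0,1)$. If one of them made an offer with positive probability, the other would get more than $x$ by an unconditional offer. So neither does, and their payoffs do not depend on $x$. This is a contradiction.
\end{proof}

\section{Selection of equilibria with many departments}

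Let $V_{k,n}$ be the value of a planner who fills $k$ posts from $n$ applicants without regard to incentives. Thus $V_{0,n}=0$, $V_{k,0}=-kc$ and $V_{k,n+1}=\bE\max\{V_{k,n},X+V_{k-1,n}\}$, where $X$ has density $f$. In this section all constants are positive and depend only on $\alpha$, $\beta$ and $c$.

\subsection{Estimates of the thresholds}

Put
\[
G(y)=\bP(1-X\le y),\qquad h(y)=\int_0^yG(z)\,dz,\qquad \psi(y)=y-h(y).
\]
The function $G$ is $\beta$-Lipschitz, $h$ and $\psi$ are nondecreasing, and $\psi$ is constant on $[1,\infty)$. Let $a_{k,n}=1-w_{k,n}\in[0,1+c]$ for $k\ge1$, let $a_{0,n}=0$, and let $\delta_k=a_k-a_{k-1}$. From (\ref{g}),
\begin{equation}\label{arec}
a_{k,n+1}=\psi(a_{k,n})+(1-\tfrac1k)h(a_{k-1,n}).
\end{equation}
Define $q_{k,n}\in[0,1]$ by $q_{0,n}=0$ and, for $k\ge1$, by $q_{k,0}=1$ and
\begin{equation}\label{qrec}
q_{k,n+1}=\psi(q_{k,n})+h(q_{k-1,n}).
\end{equation}
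This is the recursion of sequential assignment \cite{DLR}. The numbers $p_k=1-(V_k-V_{k-1})$ also satisfy (\ref{qrec}), with $p_{0,n}=0$ and $p_{k,0}=1+c$. By induction, $p_{k,n}=q_{k,n}$ for $k\le n$, while $p_{k,n}=1+c$ and $q_{k,n}=1$ for $k>n$. So it is optimal for the planner to hire exactly when $x\ge1-q_k$. Comparison of the recursions gives $a_k\le p_k$, and hence
\begin{equation}\label{aq}
\min\{a_{k,n},1\}\le q_{k,n},\qquad\text{with }a_{k,n}\le q_{k,n}\text{ if }k\le n.
\end{equation}

\begin{lem}\label{est}
Let $C=2/\alpha$. There are constants $\gamma$, $\tau$, $K_0$ and $\eta\le1/4$ such that, for $k\ge1$:
\begin{enumerate}
\item[(a)] $0\le q_{k,n}-q_{k-1,n}\le C/(n+1)$, and so $q_{k,n}\le Ck/(n+1)$;
\item[(b)] $a_{k,n}\ge k/(2\beta(k+n))$;
\item[(c)] $\delta_{k,n}\ge\gamma n/(k+n)^2$;
\item[(d)] $w_{k,n}\ge\tau$ if $n\ge(1-2\eta)k$;
\item[(e)] $q_{k,n}-a_{k,n}\ge\gamma k/n$ if $n\ge(1-2\eta)k$ and $k\ge K_0$.
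\end{enumerate}
\end{lem}

\begin{proof}
(a) The differences $d_k=q_k-q_{k-1}$ are nonnegative by (\ref{qrec}). Put $d_0=0$, $u=q_{k-1}$ and $s=(1-G(u))d_k+G(u)d_{k-1}\le\max\{d_k,d_{k-1}\}$. Since $G'\ge\alpha$ on $[0,1]$,
\[
d_{k,n+1}=\int_u^{u+d_k}(1-G)+\int_{u-d_{k-1}}^uG\le s-\frac\alpha2(d_k^2+d_{k-1}^2)\le\frac{s}{1+\alpha s/2}.
\]
By induction $d_{k,n}\le1/(1+\alpha n/2)\le C/(n+1)$.

(b) For $y\in[0,1]$, bound each payoff by $1-y$ plus its excess over $1-y$. With (\ref{Wkw}) this gives $kw_k\le V_k\le k(1-y)+n\beta y^2/2$. Take $y=k/(\beta(k+n))$.

(c) Let $\varepsilon_{k,n}=\gamma n/(k+n)^2$. The claim holds for $n=0$, and for $k=1$ by (b) if $\gamma$ is small. Assume it for $n$, and let $k\ge2$, $a=a_{k-1}$, $\varepsilon=\varepsilon_{k,n}$ and $z=a/(k-1)$. Then $a_k\ge a+\varepsilon$ and $0\le a_{k-2}\le a-\varepsilon$. From (\ref{arec}),
\begin{align*}
\delta_{k,n+1}&\ge\varepsilon-[h(a+\varepsilon)-2h(a)+h(a-\varepsilon)]-\frac{h(a)-h(a-\varepsilon)}{k-1}+\frac{h(a)}{k(k-1)}\\
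&\ge\varepsilon-\beta\varepsilon^2-\beta\varepsilon z+\frac{\alpha z^2}{4(1+c)},
\end{align*}
where we used $h(a)\ge\alpha a^2/(2(1+c))$. By (b), $1/(k+n)\le2\beta z$. Hence $\varepsilon\le2\beta\gamma z$ and $\varepsilon_{k,n+1}-\varepsilon\le4\beta^2\gamma z^2$. For small $\gamma$ it follows that $\delta_{k,n+1}\ge\varepsilon_{k,n+1}$.

(d) Let $\tau=\alpha/(4+2\beta(1+c))$ and $\lambda=c+2\tau$. Then
\[
\bE[(X+c)1_{\{X\ge\tau\}}]\ge c+\alpha/2-\beta\tau(1+c)=\lambda.
\]
We claim that $w_{k,n}+c\ge\min\{c+\tau,\lambda n/k\}$. This holds for $n=0$; assume it for $n$. If $\lambda n/k\ge c+\tau$, use $w_{k,n+1}\ge w_{k,n}$. Otherwise put $\mu=\min\{(k-1)(c+\tau),\lambda n\}$. By (\ref{g}), $k(g_k+c)$ is at least $\lambda n\ge\mu$ for $x<\tau$, and at least $x+c+\mu$ for $x\ge\tau$. Therefore
\[
k(w_{k,n+1}+c)\ge\lambda+\mu\ge\min\{k(c+\tau),\lambda(n+1)\}.
\]
This proves the claim. Define $\eta$ by $1-2\eta=(c+\tau)/\lambda$.

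(e) Fix an integer $k_0\ge2C/\tau$. We show that $q_{k,n}-a_{k,n}\ge\gamma'(k-k_0)/n$ for $n\ge k\ge k_0$, with a small constant $\gamma'\le\tau/2$. For $k=k_0$ use (\ref{aq}). For $k=n$ use (d) and $q_{n,n}\ge q_{n+1,n}-C/(n+1)\ge1-\tau/2$.

For the step from $n$ to $n+1$, let $n\ge k>k_0$, $e=\gamma'(k-k_0)/n$ and $e'=e-\gamma'/n$. Then
\begin{align*}
a_{k,n+1}&\le\psi(q_k-e)+h(q_{k-1}-e')-h(a_{k-1})/k\\
&=q_{k,n+1}-e+\int_0^eG(q_k-z)\,dz-\int_0^{e'}G(q_{k-1}-z)\,dz-\frac{h(a_{k-1})}k.
\end{align*}
By (a), the difference of the integrals is at most $2\beta C\gamma'k/n^2$. By (b), $h(a_{k-1})/k\ge\alpha k/(128\beta^2n^2)$. So $a_{k,n+1}\le q_{k,n+1}-e$ for small $\gamma'$, which completes the induction.

This gives (e) for $n\ge k\ge K_0=2k_0$, after decreasing $\gamma$. If $(1-2\eta)k\le n<k$, then $q_k-a_k=w_k\ge\tau\ge\tau k/(2n)$.
\end{proof}

The \emph{window} of $(k,n)$ is the set of integer pairs $(j,l)$ with $k/2\le j\le k$ and $(1-\eta)n\le l<n$. If $k\ge4$ and $n\ge(1-\eta)k$, then $l\ge(1-2\eta)j$ and $j-1\ge k/4$ on the window. There Lemma \ref{est} and (\ref{aq}) give
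\begin{equation}\label{win}
w_{j,l}\ge\tau,\quad\ \delta_{j,l}\ge\frac{\gamma}{9n},\quad\ (j-1)\delta_{j,l}\ge\frac{\gamma k}{36n},\quad\ G(a_{j,l})\le\frac{2\beta Ck}{n}.
\end{equation}

\begin{lem}\label{acc}
Let $Z$ be a nonnegative array, $e\ge0$ and $\theta=\min\{\eta,1/(12\beta C)\}$. Suppose that at every $(j,l)$ in the window of $(k,n)$,
\[
Z_{j,l+1}\ge(1-\pi_{j,l})Z_{j,l}+\pi_{j,l}Z_{j-1,l}+e,\qquad0\le\pi_{j,l}\le\min\{1,3\beta Ck/n\}.
\]
Then $Z_{k,n}\ge e\lfloor\theta n\rfloor/2$.
\end{lem}

\begin{proof}
Start a Markov chain at $(k,n)$. It moves from $(j,l+1)$ to $(j-1,l)$ with probability $\pi_{j,l}$, and to $(j,l)$ otherwise. Stop it after $\lfloor\theta n\rfloor$ steps, or earlier if $j<k/2$. Iterating the hypothesis shows that $Z_{k,n}$ is at least $e$ times the expected number of steps. The expected decrease of $j$ is at most $k/4$. By Markov's inequality, all $\lfloor\theta n\rfloor$ steps are made with probability at least $1/2$.
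\end{proof}

\subsection{The surplus over the security levels}

Let $D_{k,n}=W_{k,n}-kw_{k,n}\ge0$. This is the most that the heads can jointly lose by being punished. By (\ref{r}),
\begin{equation}\label{rD}
r_k=\min\{w_k,\ w_{k-1}-D_{k-1}\}\qquad(k\ge2).
\end{equation}
A surplus thus allows lower thresholds, and these in turn create more surplus.

\begin{lem}\label{surplus}
There are constants $\gamma_*$ and $K_*$ such that $D_{k,n}\ge\gamma_*k^2/n$ for $n\ge k\ge K_*$.
\end{lem}

\begin{proof}
Let $j\ge2$ and
\[
0\le s\le\min\{(D_{j-1}-\delta_j)^+,\ (j-1)\delta_j,\ w_j\},
\]
where all second indices equal $l$. By (\ref{rD}), $w_j-s\ge r_j$. So $\varphi_j\ge x+W_{j-1}$ for $x\ge w_j-s$, while $\varphi_j\ge W_j$ always. Therefore
\[
\varphi_j-jg_j\ge\begin{cases}
D_j,&x<w_j-s,\\
D_{j-1}+(j-1)\delta_j-(w_j-x),&w_j-s\le x\le w_j,\\
D_{j-1}+(j-1)(w_{j-1}-x)^+,&x>w_j.
\end{cases}
\]
Integrating, with $\pi=G(a_j+s)$, we obtain
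\begin{equation}\label{Drec}
D_{j,l+1}\ge(1-\pi)D_{j,l}+\pi D_{j-1,l}+\frac\alpha2(j-1)\delta_{j,l}(\delta_{j,l}+s).
\end{equation}

First let $k\ge4$ and $n\ge(1-\eta)k$, and take $s=0$. By (\ref{win}), the last term of (\ref{Drec}) is at least a constant times $k/n^2$ on the window. Lemma \ref{acc} gives constants $\gamma'$ and $K'$ such that
\begin{equation}\label{seed}
D_{k,n}\ge\gamma'k/n\qquad\text{for }k\ge K',\ n\ge(1-\eta)k.
\end{equation}

Now let $n\ge k\ge\max\{4,4K'\}$ and put $\sigma=\min\{\gamma'/4,\gamma/36,\tau\}\,k/n$. On the window of $(k,n)$, (\ref{seed}) applies to $(j-1,l)$. Together with (\ref{win}), it shows that $D_{j-1,l}$, $(j-1)\delta_{j,l}$ and $w_{j,l}$ are all at least $\sigma$. We may therefore take $s=(\sigma-\delta_{j,l})^+$. Then $\pi\le3\beta Ck/n$, and the last term of (\ref{Drec}) is at least $\alpha\sigma^2/2$. A second application of Lemma \ref{acc} proves the claim.
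\end{proof}

\subsection{Blind equilibria and optimal equilibria}

\begin{lem}\label{blind}
At a blind equilibrium, almost surely no offer is made to an applicant with $x<w_{k,n}$.
\end{lem}

\begin{proof}
Fix an interview and a head $i$, and let $F$ be the event that $x<w_k$ and she makes an offer. Consider the following deviation. On $F$ she abstains and observes the number $J-1$ of other offers. With probability $1/J$ she then adopts the cautious rule, and otherwise she resumes her equilibrium strategy.

Condition on everything that precedes the applicant's choice. For each rival who made an offer, the probability that this rival hires and $i$ continues with her equilibrium strategy is $1/J$, with or without the deviation. By blindness, her expected payoff on that event is unchanged. With the remaining probability $1/J$ she obtains at least $w_k$ instead of $x$. She gains at least $\bE[1_F(w_k-x)/J]$, so $\bP(F)=0$.
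\end{proof}

\begin{thm}\label{many}
Under {\rm(H)} there are constants $C_1$, $\gamma_1$ and $K_1$, depending only on $\alpha$, $\beta$ and $c$, such that for all $N\ge m$:
\begin{enumerate}
\item[(i)] $V_{m,N}-W_{m,N}\le C_1m/N$;
\item[(ii)] if $m\ge K_1$, every blind equilibrium, and so every Markov equilibrium, has total value at most $V_{m,N}-\gamma_1m^2/N$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By (\ref{rD}) and Lemmas \ref{surplus} and \ref{est}(a), there is a constant $K$ such that for $k>K$ and $n\ge k-1$,
\[
r_{k,n}\le1-\gamma_*(k-1)^2/n\le1-Ck/(n+1)\le1-q_{k,n}.
\]
So the planner's threshold is available in these states. Put $R=V-W$ and $\pi=G(q_{k,n})$. It follows that
\[
R_{k,n+1}\le(1-\pi)R_{k,n}+\pi R_{k-1,n},
\]
where $\pi=1$ if $n=k-1$. On the other hand, by (\ref{qrec}),
\[
q_{k,n+1}=q_{k,n}-\int_{q_{k-1,n}}^{q_{k,n}}G\ge(1-\pi)q_{k,n}+\pi q_{k-1,n}.
\]
For $k\le K$ and $n\ge k$, (\ref{Wkw}) and (\ref{aq}) give $R_{k,n}\le k-kw_{k,n}\le Kq_{k,n}$. Induction on $n$ now yields $R_{k,n}\le Kq_{k,n}$ for all $n\ge k$. Apply Lemma \ref{est}(a).

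(ii) Let $B_{k,n}$ be the value of a planner who may hire only when $x\ge w$ in the corresponding state. By Lemma \ref{blind}, $B_{m,N}$ bounds the total value of a blind equilibrium. Put $Z=V-B\ge0$.

Let $(j,l)$ lie in the window of $(m,N)$, with $m$ large. In state $(j,l+1)$ the restricted planner hires with some probability $\pi\le G(a_{j,l})$. The unrestricted planner can copy this decision and also hire when $1-q_{j,l}\le x<w_{j,l}$. Since $V_{j,l}-V_{j-1,l}\le1-q_{j,l}$, we obtain
\[
Z_{j,l+1}\ge(1-\pi)Z_{j,l}+\pi Z_{j-1,l}+\frac\alpha2(q_{j,l}-a_{j,l})^2.
\]
By Lemma \ref{est}(e), $q_{j,l}-a_{j,l}\ge\gamma m/(2N)$. The result follows from (\ref{win}) and Lemma \ref{acc}.
\end{proof}

By (\ref{IR}) and (\ref{aq}), no equilibrium loses more than $ma_{m,N}\le Cm^2/N$ when $N\ge m$. Thus for large $m$ blind equilibria have the worst possible order of loss. When $N$ is proportional to $m$ their loss grows linearly, while that of the optimal equilibrium stays bounded.

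\section{Uniformly distributed levels of expertise}

We return to the uniform levels of \cite{BG,RS} and let the horizon grow. Put $A_0=Q_0=L_0=0$ and
\begin{gather*}
A_k=1+\sqrt{1+(1-\tfrac1k)A_{k-1}^2},\qquad Q_k=1+\sqrt{1+Q_{k-1}^2},\\
\Theta_k=\max\{A_k,\ kA_{k-1}-L_{k-1}\},\qquad L_k=\min_{1<\theta\le\Theta_k}\frac{\theta(\theta/2+L_{k-1})}{\theta-1}.
\end{gather*}
Over all $\theta>1$ the last quotient decreases up to $\theta_k^*=1+\sqrt{1+2L_{k-1}}$ and then increases. Its least value is $L_{k-1}+\theta_k^*=(\theta_k^*)^2/2$. The first terms, rounded to three decimals, are given in Table \ref{tab}.

\begin{table}[h]
\[
\begin{array}{|c||c|c|c|c|c|c|}\hline
k&1&2&3&4&5&6\\ \hline\hline
A_k&2&2.732&3.445&4.146&4.841&5.531\\ \hline
kA_{k-1}-L_{k-1}&0&2&2.887&3.870&4.942&6.153\\ \hline
L_k&2&5.309&9.908&15.789&22.893&31.009\\ \hline
Q_k^2/2&2&5.236&9.623&15.123&21.712&29.378\\ \hline
\end{array}
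\]
\caption{\label{tab}Limiting constants for uniform levels.}
\end{table}

\begin{thm}\label{unif}
Let the levels be i.i.d.\ uniform on $[0,1]$, and fix $k\ge1$ and $c\ge0$.
\begin{enumerate}
\item[(i)] As $n\to\infty$, $na_{k,n}\to A_k$, $n(k-W_{k,n})\to L_k$ and $n(k-V_{k,n})\to Q_k^2/2$.
\item[(ii)] For all large $n$, $t_{k,n}=w_{k,n}$ if $k\le4$, and $t_{k,n}<w_{k,n}$ if $k\ge5$.
\item[(iii)] For $k\ge2$, $L_k-Q_k^2/2\ge\gamma_2k$ with an absolute constant $\gamma_2>0$. Hence the order $m/N$ in Theorem \ref{many}(i) cannot be improved.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose that $z_n$ stays in a compact subset of $(0,\infty)$ and
\[
z_{n+1}=z_n+(\Phi(z_n)+o(1))/n,
\]
where $\Phi$ is continuous, positive on $(0,z^*)$ and negative on $(z^*,\infty)$. Then $z_n\to z^*$. Indeed, the steps tend to zero, and outside a given neighbourhood of $z^*$ they are eventually directed towards it and of size at least a constant times $1/n$.

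We apply this by induction on $k$. The required bounds follow from Lemma \ref{est}(a),(b), (\ref{Wkw}) and (\ref{aq}). Here $h(y)=y^2/2$ on $[0,1]$. For $z_n=na_{k,n}$, (\ref{arec}) gives $\Phi(z)=z-z^2/2+(1-1/k)A_{k-1}^2/2$, so $z_n\to A_k$. In the same way $nq_{k,n}\to Q_k$, and therefore $n(k-V_{k,n})\to\sum_{j\le k}Q_j=Q_k^2/2$.

Put $\ell_k=k-W_k$. Then $1-r_k=\max\{a_k,ka_{k-1}-\ell_{k-1}\}$, so $n(1-r_{k,n})\to\Theta_k$. For large $n$,
\[
\ell_{k,n+1}=\ell_{k,n}-\max_{0\le y\le1-r_{k,n}}\{y(\ell_{k,n}-\ell_{k-1,n})-y^2/2\}.
\]
For $z_n=n\ell_{k,n}$ this gives
\[
\Phi(z)=\min_{0\le\theta\le\Theta_k}\{\theta^2/2+\theta L_{k-1}-(\theta-1)z\}.
\]
The terms with $\theta\le1$ are positive, so $\Phi$ changes sign at $L_k$.

(ii) For $k\le4$, Table \ref{tab} shows that $kA_{k-1}-L_{k-1}<A_k$. Thus $r_k=w_k$ for large $n$, and $t_k=w_k$ by Lemma \ref{order}.

For $k=5$ the table shows the opposite strict inequality. To extend it to $k\ge6$, put $\bar D_k=kA_k-L_k$, so that $\bar D_1=0$. Take $\theta=A_k$ in the definition of $L_k$ and use $2kA_k=kA_k^2-(k-1)A_{k-1}^2$. This gives
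\[
(A_k-1)\bar D_k\ge A_k\bar D_{k-1}+\tfrac12(k-1)(A_k-A_{k-1})^2.
\]
So $\bar D_k$ is nondecreasing, and $\bar D_5>1.3$. For $k\ge6$, Lemma \ref{est}(b) gives $A_{k-1}^2\ge(k-1)^2/4\ge k$, whence $A_k\le A_{k-1}+1$. Therefore $kA_{k-1}-L_{k-1}=A_{k-1}+\bar D_{k-1}>A_k$.

Thus $r_k<w_k$ for $k\ge5$ and large $n$. Moreover, $2L_{k-1}\ge Q_{k-1}^2\ge A_{k-1}^2$, so $L_k-L_{k-1}\ge\theta_k^*>A_k$. Hence also $W_k-W_{k-1}<w_k$ for large $n$, and $t_k<w_k$.

(iii) Put $s_k=\sqrt{2L_k}\ge Q_k$. Then $s_k\ge\theta_k^*=1+\sqrt{1+s_{k-1}^2}$. By convexity, for $k\ge3$,
\[
s_k-Q_k\ge(1+Q_{k-1}^{-2})^{-1/2}(s_{k-1}-Q_{k-1}).
\]
Since $Q_k\ge k$, the infinite product of these factors is positive. Also $s_2>Q_2$. Hence $s_k-Q_k\ge\gamma_2>0$ for all $k\ge2$, and $L_k-Q_k^2/2\ge Q_k(s_k-Q_k)\ge\gamma_2k$.
\end{proof}

\section{Final remarks}

The optimal equilibrium needs no arbitrator. It does use the public record of unsuccessful offers, and Theorem \ref{many} shows the cost of ignoring that record. Theorem \ref{main} covers every horizon, but the estimates of Theorem \ref{many} are proved only for $N\ge m$ and under (H). For three or more departments, the largest payoff which a single head can obtain at a correlated equilibrium remains to be found. This would settle the republican and libertarian criteria of \cite{RS} in their global form.

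\end{document}
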